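# Algorithms and Lower Bounds for Min-Cut Partitions into Sets of a Given Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\frac nm$*-Min-Cut* problem asks for a partition of the $n$ vertices of a graph with non-negative edge weights into sets of size $m$ that cuts the least weight. Equivalently, the weight kept inside the sets is to be maximized, and we measure approximation ratios on this internal weight. Under the triangle inequality the best known ratios tend to $1/2$ as $m$ grows. We show that $1/2$ is optimal when $m$ is part of the input, assuming the Exponential Time Hypothesis. For every fixed $m$, however, we give a randomized polynomial time algorithm with ratio $0.716$, and we show that ratio $3/4+\epsilon$ is NP-hard for all sufficiently large fixed $m$. For arbitrary non-negative weights the corresponding bounds are $0.432$ and $1/2+\epsilon$. If any number of sets of size at most $m$ may be used, the best ratio for arbitrary non-negative weights tends to exactly $1/2$, unless P = NP. We also prove that the problem is NP-hard for points in the Euclidean plane, for every fixed $m\ge3$.

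## 1 Introduction

Circuit modules of limited capacity, teams of students and batches of experimental data all call for splitting a collection into many groups of one prescribed size ([1], [11], [14]). An instance of our problem consists of a set $V$ of $n=km$ vertices, where $m\ge 2$, and a non-negative weight $w(u,v)$ for each unordered pair. For $S\subseteq V$ let $w(S)$ be the total weight of the pairs in $S$. The $\frac nm$*-Min-Cut* problem is to partition $V$ into $k$ sets $T_1,\dots,T_k$ of size $m$ so that the weight between different sets is minimum. This is the same as maximizing the *internal weight* $\sum_i w(T_i)$, and in that form the problem is also called maximally diverse grouping or anticlustering.

Following Gonzalez and Murayama [13], we write $(\frac nm,t)$*-Min-Cut* when the weights satisfy the triangle inequality, and $(\frac nm,d)$*-Min-Cut* when they are Euclidean distances in $d$ dimensions. In the *bounded-size* version, which goes back to Kernighan and Lin [14], the partition may have any number of sets of size at most $m$.

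It is shown in [13] that $(\frac nm,1)$-Min-Cut can be solved in linear time for every fixed $m$. The same paper states that, under the triangle inequality, any two partitions have cuts within a factor $\frac{k+1}{k-1}$ of each other. So when the sets are many, the ratio of cuts cannot tell a good algorithm from a bad one, and the informative quantity is the internal weight. We say that an algorithm has *ratio* $\rho$ if its (expected) internal weight is at least $\rho$ times the optimum.

For $m=2$ the problem is maximum weight matching. Feo and Khellaf [11] used matchings to obtain a ratio of about $1/m$ for arbitrary weights, and $1/2+O(1/m)$ under the triangle inequality. We know of no earlier ratio for the latter case that stays above $1/2$ by a constant as $m$ grows. Even for $m=3$ the best one known to us is $0.66835-\epsilon$ [19]. For arbitrary weights, ratios of at least $1/2$ are known for $m=3,4$ [10], and ratio $1/3$ for every fixed $m$ follows from a result on combinatorial auctions [8].

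On the geometric side, Ćustić, Klinz and Woeginger [6] studied $m=3$. They gave a polynomial time algorithm for polyhedral norms in fixed dimension, and proved NP-hardness when the dimension is part of the input. This left the Euclidean plane unsettled.

In this paper we first show that $(\frac nm,2)$-Min-Cut is NP-hard for every fixed $m\ge3$. We then present a randomized algorithm, polynomial for every fixed $m$, with ratio $0.432$ for arbitrary weights. Under the triangle inequality it yields ratio $0.716$, which improves the bounds quoted above for every $m\geq 3$.

We also establish lower bounds. For all sufficiently large fixed $m$, ratio $3/4+\epsilon$ under the triangle inequality and ratio $1/2+\epsilon$ for arbitrary weights are NP-hard. The second bound holds for the bounded-size version too, where a simple algorithm matches it. For sets of size exactly $m$ we do not close the gaps between $0.716$ and $3/4$ or between $0.432$ and $1/2$.

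Finally, the restriction to fixed $m$ cannot simply be dropped. Assume the Exponential Time Hypothesis (ETH), that 3-SAT has no subexponential time algorithm. When $m$ is part of the input, the ratio $1/2$ of [11] is then the best possible under the triangle inequality.

## 2 Two-Dimensional Problems

In this section we fix $m\ge3$ and show that $(\frac nm,2)$-Min-Cut is NP-hard. Constants in this section may depend on $m$. We use the *sites* $o_1=(0,0)$, $o_2=(4,0)$, $o_3=(0,3)$, and $o_h=(h,h)$ for $4\le h\le m$. Our instances have $k$ points associated with each site. A partition is *transversal* if each of its sets has one point from every site.

**Lemma 1.** *There is an $\eta>0$, independent of $k$, with the following property. If $k$ points are placed at each site, then every partition that is not transversal has internal weight at least $\eta$ below that of the transversal partitions.*

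*Proof.* Project onto a direction $\phi$ in which the sites have distinct images, and let $g_j(\phi)$ be the gap between the $j$-th image and the next. A set with $l$ points at the first $j$ images has $l(m-l)$ pairs that span this gap. The mean of $l$ over the $k$ sets is $j$, so
$$\sum l(m-l)=kj(m-j)-\sum(l-j)^2 .$$
In a transversal partition $l=j$ always. In any other partition $l\ne j$ for some set and some $j$, so the projected internal weight is smaller by at least $\min_j g_j(\phi)$. The length of a segment is half the integral of its projected length over $0\le\phi\le\pi$. Take $\eta=\frac12\int_0^\pi\min_jg_j(\phi)\,d\phi$. ∎

Deciding whether the edges of a tripartite graph can be partitioned into triangles is NP-complete [5]. Let the vertex classes be $A,B,C$, and identify the vertices with the integers $1,\dots,N$. We may assume that there are exactly $k$ edges between every two classes, since otherwise the answer is no.

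Let $L=C_0kN^3$, where $C_0$ is a large integer constant. For $a\in A$, $b\in B$ and $c\in C$ we create
$$\begin{array}{ll}
Lo_1+(b,\;a)&\text{for each edge }ab,\\[2pt]
Lo_2+\big(\tfrac{4a+5c}{3},\;-a\big)&\text{for each edge }ac,\\[2pt]
Lo_3+\big(-b,\;\tfrac{3b-5c}{4}\big)&\text{for each edge }bc.
\end{array}$$
For each $h\geq4$ we add the points $Lo_h+(j/L^3,0)$, $1\le j\le k$. All the points are distinct, and scaling by $12L^3$ makes their coordinates integers.

**Theorem 1.** *For every fixed $m\ge3$, the $(\frac nm,2)$-Min-Cut problem is NP-hard, even for distinct points with polynomially bounded integer coordinates.*

*Proof.* Every point lies within $4N$ of its scaled site. Moving the points to those sites changes the internal weight of any partition by at most $4Nkm^2$. For large $C_0$ we have $\eta L>8Nkm^2$, so by Lemma 1 every optimal partition is transversal.

The sides $o_1o_2$, $o_1o_3$ and $o_2o_3$ have lengths $4$, $3$ and $5$, and unit normals $(0,1)$, $(1,0)$ and $(\frac35,\frac45)$. Associate them with $A$, $B$ and $C$, respectively. Consider a side $o_io_j$ with $i<j$, of length $\ell$ and unit direction $\tau$, and two points $Lo_i+p$ and $Lo_j+q$.

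Let $\alpha$ and $\alpha'$ be the endpoints, in the class associated with this side, of the edges that the two points represent. By construction $p$ and $q$ have normal components $\alpha$ and $-\alpha'$. The distance between the points is therefore
$$\sqrt{(\ell L+\langle q-p,\tau\rangle)^2+(\alpha+\alpha')^2}
=\ell L+\langle q-p,\tau\rangle+\frac{\alpha^2+\alpha'^2}{\ell L}-\frac{(\alpha-\alpha')^2}{2\ell L}+O\!\Big(\frac{N^3}{L^2}\Big).$$
The first three terms have the same total in all transversal partitions. Up to an error $O(k^2/L^3)$, so do the distances that involve a site $o_h$ with $h\ge4$.

A set of a transversal partition selects three edges $ab$, $a'c$ and $b'c'$. Hence, for a number $K$ that does not depend on the partition, the internal weight is
$$K-\sum_{\text{sets}}\Big(\frac{(a-a')^2}{8L}+\frac{(b-b')^2}{6L}+\frac{(c-c')^2}{10L}\Big)+O\!\Big(\frac{kN^3}{L^2}\Big).$$
For large $C_0$ the error is at most $\frac1{30L}$ in absolute value. The sum is zero if every set selects a triangle, and at least $\frac1{10L}$ otherwise. So if a partition of the edges into triangles exists, every optimal solution displays one. Inspecting an optimal solution thus decides the instance. ∎

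Since optimal partitions are transversal, the case $m=3$ also shows that the maximum perimeter three-dimensional assignment problem of [6] is NP-hard in the Euclidean plane.

## 3 Arbitrary Weights

Let us now turn to approximation, with rational weights and fixed $m$. We use the linear program with one variable for each set $S$ of size $m$:
$$\text{maximize }\sum_Sx_S\,w(S)\quad\text{subject to}\quad\sum_{S\ni v}x_S=1\ \ (v\in V),\qquad x\ge0 .$$
It can be solved in polynomial time. Let $x$ be an optimal solution and $\Lambda$ its value, which is at least the optimal internal weight. Put $y_{uv}=\sum_{S\ni u,v}x_S$ for $u\ne v$, and $y_{uu}=w(u,u)=0$. Then
$$\sum_Sx_S=k,\qquad\sum_vy_{uv}=m-1,\qquad\Lambda=\sum_{\{u,v\}}y_{uv}\,w(u,v).\tag1$$
For $Q\subseteq V$ let $\lambda(Q)$ be the sum of $x_S$ over the sets that meet $Q$. Thus $\lambda(\{u\})=1$ and $\lambda(\{u,v\})=2-y_{uv}$.

Algorithm *draw-and-fill* draws $S_1,\dots,S_k$ independently, each time choosing $S$ with probability $x_S/k$. A vertex of $S_i$ is *kept* in $S_i$ if it belongs to no earlier set. Otherwise it leaves a *vacancy* there. Let $Z$ be the set of vertices that were never drawn. There are exactly $|Z|$ vacancies, and the algorithm fills them with the vertices of $Z$ by a uniformly random bijection. The resulting sets $T_1,\dots,T_k$ are the output.

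Giving each vertex to the first drawn set that contains it is a standard device ([4], [8], [15]), and the constant below is familiar from contention resolution for matchings [3]. What the filling step contributes is the subject of the next section.

**Theorem 2.** *For non-negative weights, algorithm draw-and-fill has ratio $(1-e^{-2})/2>0.432$.*

*Proof.* We may assume $k\ge2$. The probability that $u$ and $v$ are kept in the same set is
$$\sum_{i=1}^k\frac{y_{uv}}k\Big(1-\frac{2-y_{uv}}k\Big)^{i-1}\ \ge\ \frac{y_{uv}}2\Big(1-\big(1-\tfrac2k\big)^k\Big)\ \ge\ \frac{1-e^{-2}}2\,y_{uv}.$$
Multiply by $w(u,v)$ and use (1). ∎

In the bounded-size version there is no need to stop after $k$ sets. Algorithm *peel* solves the same program over all non-empty sets of size at most $m$, and defines $y$ as before. For $U\subseteq V$ let $W(U)=\sum_{\{u,v\}\subseteq U}y_{uv}w(u,v)$. Starting from $U=V$, the algorithm finds a set $S$ that meets $U$ and satisfies
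$$2\,w(S\cap U)\ \ge\ W(U)-W(U\setminus S).\tag2$$
It outputs $S\cap U$, deletes these vertices from $U$, and repeats until $U$ is empty.

**Theorem 3.** *For non-negative weights and every fixed $m$, algorithm peel runs in polynomial time and has ratio $1/2$ for the bounded-size version.*

*Proof.* Multiply both sides of (2) by $x_S$ and sum over the sets that meet $U$. The left side gives $2W(U)$. The right side gives at most $2W(U)$, because the pair $\{u,v\}$ is counted with coefficient $2-y_{uv}$. So a suitable set always exists. Adding (2) over all steps shows that the internal weight is at least $W(V)/2$, which is half the value of the program. ∎

## 4 Triangle Inequality Case

In this section the weights satisfy the triangle inequality. We show that the vacancies of *draw-and-fill* then recover half of the weight that Theorem 2 gives up. All constants in this section are absolute.

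**Lemma 2.** $\displaystyle\sum_{z,z'\in V}w(z,z')\ge\frac{n\Lambda}{m-1}$, *where the sum is over ordered pairs.*

*Proof.* For every $z$, (1) gives
$$\Lambda\le\sum_{\{u,v\}}y_{uv}\big(w(u,z)+w(z,v)\big)=(m-1)\sum_uw(u,z).$$
Sum over $z$. ∎

In particular, a uniformly random partition has ratio $1/2$.

We next show that the vertices which fill two given vacancies behave almost like independent uniform samples from $V$. Fix an index $i$, a set $S$ with $x_S>0$, and distinct $u,v\in S$. Put
$$t=\frac{i-1}k,\qquad p=e^{-t},\qquad\beta=e^{-(2-y_{uv})t},\qquad\gamma=k^{-1/3}.$$
Let $\theta(z)=1$ for $z\in S$, and $\theta(z)=y_{uz}+y_{vz}$ for $z\notin S$.

**Lemma 3.** *There is a constant $C$ such that, conditioned on $S_i=S$, the following bounds hold in the $i$-th set for all distinct $z,z'\in V$.*

(a) $\Pr[u\text{ and }v\text{ are kept}]\ge\beta-C\gamma$.

(b) $\Pr[u\text{ is kept and }v\text{ is replaced by }z]\ge\dfrac{p-\beta-C(\gamma+\theta(z))}{n}$.

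(c) $\Pr[u,v\text{ are replaced by }z,z'\text{, respectively}]\ge\dfrac{(1-p)^2-C(\gamma+\theta(z)+\theta(z')+y_{zz'})}{n^2}$.

*Proof.* By increasing $C$ we may assume that $k$ is large. For $0\le a\le4$ and $0\le j\le k$ we have $(1-a/k)^j=e^{-aj/k}+O(1/k)$. This gives (a).

For (b) let $R=\{z\}$ and $\theta=\theta(z)$. For (c) let $R=\{z,z'\}$ and $\theta=\theta(z)+\theta(z')+y_{zz'}$. If $R$ meets $S$, then $\theta\ge1$ and there is nothing to prove. Otherwise, for $Q\subseteq\{u,v\}$,
$$\Pr[\text{all of }Q\text{ is kept},\ R\subseteq Z]=\Big(1-\frac{\lambda(Q\cup R)}k\Big)^{i-1}\Big(1-\frac{\lambda(R)}k\Big)^{k-i}.$$
Here $\lambda(Q\cup R)$ is within $\theta$ of $\lambda(Q)+|R|$, and $\lambda(R)$ is within $\theta$ of $|R|$. The probability is therefore $e^{-\lambda(Q)t}e^{-|R|}+O(\theta+1/k)$. Inclusion and exclusion over $Q$ gives
$$\begin{aligned}
\Pr[u\text{ is kept},\ v\text{ is not},\ R\subseteq Z]&=(p-\beta)\,e^{-|R|}+O(\theta+1/k),\\
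\Pr[\text{neither is kept},\ R\subseteq Z]&=(1-2p+\beta)\,e^{-|R|}+O(\theta+1/k).
\end{aligned}\tag3$$
Since $\beta\ge p^2$, we have $1-2p+\beta\ge(1-p)^2$.

The conditional mean of $|Z|$ is at most $n(1-1/k)^{k-1}$. Changing one draw changes $|Z|$ by at most $m$, so its variance is at most $km^2$ by the Efron–Stein inequality. By Chebyshev's inequality, $|Z|$ exceeds its mean by more than $\gamma n$ with probability at most $km^2/(\gamma n)^2=\gamma$. Outside this event $|Z|\le(1+O(\gamma))\,n/e$.

Given the draws, $|R|$ specified vacancies receive $|R|$ specified vertices of $Z$ with probability at least $|Z|^{-|R|}$. Subtracting $\gamma$ from (3) and multiplying by $(1-O(\gamma))(e/n)^{|R|}$ proves (b) and (c). ∎

**Theorem 4.** *Under the triangle inequality, the expected internal weight of draw-and-fill is at least*
$$\Big(\frac{3-e^{-2}}4-O(k^{-1/3})\Big)\Lambda .$$
*Consequently, for every fixed $m$, the $(\frac nm,t)$-Min-Cut problem has a randomized polynomial time algorithm with ratio $0.716$.*

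*Proof.* Fix $i$. Each pair of $S_i$ becomes a pair of $T_i$ after the replacements. We treat separately the pairs in which some vertex is kept and those in which both are replaced.

For the first kind, condition on $S_i=S$ and fix $\{u,v\}\subseteq S$. Let $r_z$ be the larger of $0$ and the bound in (b). That bound also holds with $u$ and $v$ exchanged. By (1), $\sum_z\theta(z)\le3m$, so $\sum_zr_z\ge p-\beta-O(\gamma)$. The expected contribution of the pair is at least
$$(\beta-C\gamma)\,w(u,v)+\sum_zr_z\big(w(u,z)+w(z,v)\big)\ \ge\ (p-O(\gamma))\,w(u,v).$$
Note that $\beta$, which records the correlation between $u$ and $v$, has cancelled. As the expectation of $w(S_i)$ is $\Lambda/k$, pairs of the first kind contribute at least $(p-O(\gamma))\Lambda/k$.

For the second kind, average (c) over the draw of $S$ and over a uniformly random pair of its vertices. Each of $u$ and $v$ is then uniform on $V$. So for every fixed $z$ the mean of $\theta(z)$ is at most $1/k+2(m-1)/n\le3/k$. The contribution is at least
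$$\binom m2\frac1{n^2}\sum_{z\ne z'}\Big((1-p)^2-O(\gamma)-Cy_{zz'}\Big)\,w(z,z').$$
By Lemma 2 and (1),
$$\binom m2\frac1{n^2}\sum_{z\neq z'} w(z,z')\ge\frac{\Lambda}{2k},\qquad\binom m2\frac1{n^2}\sum_{z\neq z'} y_{zz'}w(z,z')\le\frac\Lambda{k^2}.$$
The contribution is also non-negative, so in all cases it is at least $\big(\frac12(1-p)^2-O(\gamma)\big)\Lambda/k$.

Since $p+\frac12(1-p)^2=\frac12(1+p^2)$, the expectation of $w(T_i)$ is at least
$$\Big(\frac{1+e^{-2(i-1)/k}}2-O(\gamma)\Big)\frac\Lambda k .$$
Summing over $i$ and using $\frac1k\sum_ie^{-2(i-1)/k}\ge\int_0^1e^{-2t}\,dt=\frac{1-e^{-2}}2$ gives the first assertion.

Finally, $(3-e^{-2})/4>0.7161$. Hence the ratio is at least $0.716$ once $k$ exceeds an absolute constant. For smaller $k$ and fixed $m$ the number of vertices is bounded, and we try all partitions. ∎

## 5 Lower Bounds

In this section we first bound the ratio attainable for fixed $m$, and then the ratio attainable when $m$ is part of the input. Both reductions construct an unweighted graph. Giving weight $1$ to its edges and $0$ to the other pairs yields a general instance. Giving them weights $2$ and $1$ yields an instance that satisfies the triangle inequality.

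For fixed $m$ we start from *label cover*. An instance is a simple bipartite graph with left degrees $d_1$ and right degrees $d_2$, together with a map $\pi_e:[A]\to[B]$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ takes the label of its left end to the label of its right end. For every $\delta>0$ there are constants $d_1,d_2,A,B$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can ([7], [18]).

The next lemma is essentially due to Feige [7] and to Feige, Lovász and Tetali [9]. We include a proof because we need all of its parameters to be constants.

**Lemma 4.** *For every $\epsilon\in(0,1)$ there are constants $s$ and $D\ge2$ for which the following is NP-hard. We are given a family of sets of size $s$ on $ts$ elements, with each element in at most $D$ sets, and must distinguish two cases.*

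*Yes: some $t$ of the sets partition the elements.*

*No: for every $\xi\ge0$, any $\xi t$ of the sets leave at least a fraction $e^{-\xi}-\epsilon$ of the elements uncovered.*

*Proof.* Choose an integer $h\ge2$ such that $(1-1/h)^{h\xi}\ge e^{-\xi}-\epsilon/3$ for all $\xi\geq0$. Let $K=\lceil3h\ln(1/\epsilon)/\epsilon\rceil$ and $\delta=\epsilon/(3h^2K^2)$. Take a label cover instance with $t$ left vertices.

An element is a tuple $(z,e_1,\dots,e_h,f)$, where $z$ is a right vertex, the $e_i$ are edges at $z$ (repetitions allowed), and $f:[B]\to[h]$. There is a set for each left vertex $q$ and each label $a\in[A]$. It contains the element if, for some $i$, the left end of $e_i$ is $q$ and $f(\pi_{e_i}(a))=i$. Each set has size $s=d_1d_2^{h-1}h^B$, there are $ts$ elements, and we may take $D=hA$.

If a labeling satisfies all edges, choose the $t$ sets given by its left labels. When $z$ has label $b$, the element above is covered only by the set chosen at the left end of $e_{f(b)}$.

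Suppose now that at most a fraction $\delta$ of the edges can be satisfied, and choose $\xi t$ sets. We may assume $\xi\le\ln(1/\epsilon)$. Let $L(q)$ be the list of labels chosen at $q$. For a random element, let $q_i$ be the left end of $e_i$ and let $L_i=\pi_{e_i}(L(q_i))$. Each $|L(q_i)|$ has mean $\xi$, so one of them exceeds $K$ with probability at most $h\xi/K\le\epsilon/3$.

For $i\ne j$, the probability that $|L(q_i)|,|L(q_j)|\le K$ and $L_i\cap L_j\neq\emptyset$ is at most $K^2\delta$. To see this, label each left vertex by a random member of its list, and label each right vertex by projecting a random member of the list of a random neighbor. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least that probability divided by $K^2$.

Thus $L_1,\dots,L_h$ are pairwise disjoint except with probability $2\epsilon/3$. When they are, a random $f$ leaves the element uncovered with probability at least $(1-1/h)^{\sum_i|L(q_i)|}$. By Jensen's inequality the mean of this expression is at least $(1-1/h)^{h\xi}$. The lemma follows. ∎

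We would like to turn each set into a clique, but sets with large intersections would create unintended dense subgraphs. We therefore first make the intersections small.

Given a large $m$, let $N$ be the largest integer with $b:=sN^{D-1}\le m$. As $m\to\infty$ we have $N\to\infty$ and $b/m\to1$. Replace each element $u$ by the vertices $(u,\sigma)$, $\sigma\in[N]^D$, and assign a different coordinate of $\sigma$ to each set that contains $u$. Replace each set $S$ by $N$ *blocks*. Its $j$-th block consists of the vertices $(u,\sigma)$ with $u\in S$ whose coordinate for $S$ equals $j$.

With $k=tN$ there are $kb$ vertices. Every block has $b$ vertices, every vertex is in at most $D$ blocks, and two blocks share at most $b/N$ vertices. Join two vertices if they lie in a common block, and add $k(m-b)$ isolated vertices, so that $n=km$.

**Theorem 5.** *For every $\epsilon>0$ and every sufficiently large fixed $m$, it is NP-hard to achieve*

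(a) *ratio $3/4+\epsilon$ for $(\frac nm,t)$-Min-Cut, even with weights $1$ and $2$;*

(b) *ratio $1/2+\epsilon$ for $\frac nm$-Min-Cut or for its bounded-size version, even with weights $0$ and $1$.*

*Proof.* Take $m$ so large that $N\ge D^4/\epsilon^3$, $m\le2b$ and $b(b-1)\ge(1-\epsilon)m^2$.

In the Yes case, the blocks of the $t$ chosen sets are $k$ disjoint cliques. Completing them with isolated vertices gives a partition with at least $(1-\epsilon)\frac{mn}2$ internal edges.

In the No case we first claim that any $\xi k$ blocks cover at most $(1-e^{-\xi}+\epsilon)kb$ vertices. Let $p_S$ be the fraction of the blocks of $S$ that are taken, so that $\sum_Sp_S=\xi t$. The fraction of the copies of $u$ left uncovered is $\prod_{S\ni u}(1-p_S)$. This is the probability that $u$ is uncovered when each set $S$ is chosen independently with probability $p_S$. The claim follows from Lemma 4 and the convexity of $e^{-\xi}$.

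Now take any partition into sets of size at most $m$. Call a block *heavy* for a set $T$ of the partition if they share at least $\epsilon b/D$ vertices. The sizes of the intersections of $T$ with all blocks add up to at most $D|T|$. Hence the blocks that are not heavy account for at most $\epsilon m|T|/2$ edges inside $T$.

For the same reason, the number $H$ of heavy blocks satisfies $H\le D^2|T|/(\epsilon b)\le2D^2/\epsilon$. So the number of vertices of $T$ that lie in two or more heavy blocks is at most
$$\frac{H^2}{2}\cdot\frac bN\le\frac{D^4|T|}{\epsilon^2N}\le\epsilon|T|.$$
These vertices account for at most $\epsilon m|T|$ edges inside $T$.

Assign each vertex that lies in exactly one heavy block of its set to that block. Every remaining internal edge joins two vertices assigned to the same block. Let $a_Bb$ be the total number of vertices assigned to block $B$, so that $0\le a_B\le1$. For $0<\tau\le1$, the claim applied to the blocks with $a_B>\tau$ gives
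$$\sum_B\max(a_B-\tau,0)\le k\max_{\xi\ge0}\,(1-e^{-\xi}+\epsilon-\tau\xi)=k\,(1-\tau+\tau\ln\tau+\epsilon).$$
Integrating over $\tau$ yields $\frac12\sum_Ba_B^2\le k(\frac14+\epsilon)$. The number of internal edges is therefore at most
$$\tfrac32\,\epsilon mn+kb^2\big(\tfrac14+\epsilon\big)\le\big(\tfrac12+5\epsilon\big)\frac{mn}2 .$$

With weights $0$ and $1$, the optima in the two cases are in ratio at most $(\frac12+5\epsilon)/(1-\epsilon)$. With weights $1$ and $2$, every partition into sets of size $m$ gains $(m-1)n/2$, and the ratio is at most $(\frac32+5\epsilon)/(2-2\epsilon)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

By Theorems 3 and 5, the best polynomial time ratio for the bounded-size version tends to exactly $1/2$ as the fixed size $m$ grows, unless P = NP.

For infinitely many $m$ we have $b=m$, and the Yes graphs can then be partitioned into cliques of size $m$. On such graphs the bounds of Theorem 5 are attained even with sets of size exactly $m$.

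**Theorem 6.** *Let $m$ be fixed. Given a graph that can be partitioned into cliques of size $m$, one can find in polynomial time a partition into sets of size $m$ in which at least half of the internal pairs are edges.*

*Proof.* Start with $k$ empty sets. When $r$ vertices are unplaced, some set has room for $\lceil r/k\rceil$ more. Also, some clique of the hidden partition has at least that many unplaced vertices. Find a clique of $\lceil r/k\rceil$ unplaced vertices by exhaustive search and put it in that set.

The $r$-th vertex from the end of this process gets at least $\lceil r/k\rceil-1$ neighbors in its set. These numbers add up to $k\binom m2$, so there are at least $\frac k2\binom m2$ internal edges. ∎

We now let $m$ be part of the input. For the problem of selecting a single set of largest weight, ratio $1/2$ is known to be optimal under the planted clique hypothesis [2]. Here we need graphs that can be almost entirely tiled by hidden cliques.

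We use the following consequence of a theorem of Manurangsi [17]. Assume ETH and fix $\delta>0$. Given a graph $G$ and an integer $\kappa$, no polynomial time algorithm can distinguish the case that $G$ has a clique of size $\kappa$ from the case that every $\kappa$ vertices span at most $\delta\kappa^2/2$ edges.

Let $G$ have $N\ge\kappa$ vertices. Identify them with distinct non-zero elements of $GF(2^\ell)$, where $N<2^\ell\le2N$, and give the vertex $v$ the *label* $a_v=(v,v^3,v^5,v^7)\in\mathbb F_2^{4\ell}$. Any eight or fewer labels are linearly independent, by the BCH bound [16]. So a sum of at most four distinct labels determines its terms.

Let $\Gamma$ be the graph on $\mathbb F_2^{4\ell}$ in which $x$ and $x'$ are adjacent if $x+x'=a_u+a_v$ for an edge $uv$ of $G$. It has $n\le16N^4$ vertices. Cayley graphs of this kind were used in [12] to study the clique number.

**Theorem 7.** *Assume ETH, and let $m$ be part of the input. For every $\epsilon>0$, no deterministic polynomial time algorithm has ratio $1/2+\epsilon$ for $(\frac nm,t)$-Min-Cut, and none has ratio $\epsilon$ for arbitrary non-negative weights.*

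*Proof.* Let $\epsilon<1/4$, $\eta=\epsilon^2/4$ and $\delta=\epsilon^6/128$. Let $m=2^s$ be the largest power of two not exceeding $\epsilon\kappa$. We may assume that $m$ exceeds any given constant, since otherwise the clique can be sought exhaustively.

Suppose that $G$ has a clique of size $\kappa$. Under a random linear map $\varphi:\mathbb F_2^{4\ell}\to\mathbb F_2^s$, the labels of the clique have uniform and pairwise independent images. By Chebyshev's inequality they miss a given value with probability at most $m/\kappa\le\epsilon$. Fix a map for which they take at least $(1-\epsilon)m$ values. This is more than half of $\mathbb F_2^s$, so $\varphi$ is onto.

Choose one preimage of each value, using a label of the clique whenever possible. The translates of this set by the kernel of $\varphi$ partition $\Gamma$ into sets of size $m$. Each contains a clique of size at least $(1-\epsilon)m$, and hence at least $(1-3\epsilon)m^2/2$ edges.

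Suppose instead that every $\kappa$ vertices of $G$ span at most $\delta\kappa^2/2$ edges. Then any $m$ or fewer vertices of $G$ span at most $2\delta m^2/\epsilon^2$ edges. Call each set $\{z+a_v:v\in V(G)\}$ a *copy*. Because sums of labels determine their terms, each copy induces $G$, each edge of $\Gamma$ lies in at most two copies, and two copies share at most two vertices.

Let $T$ be a set of $m$ vertices of $\Gamma$ that spans $\mu m^2/2$ edges. By convexity it contains at least $\mu^2m^3-m^2$ ordered paths $(x,y,x')$ with $x\ne x'$. The two edges of such a path come from two distinct edges of $G$.

If these two edges of $G$ are disjoint, then $x+x'$ determines their four endpoints, which leaves at most six choices for $y$. There are at most $6m^2$ such paths. If the two edges share a vertex $u$, then the path lies in the copy with $z=y+a_u$.

Copies that meet $T$ in at most $\eta m$ vertices contain at most $m^2\cdot2\cdot\eta m$ of our paths: choose $(x,y)$, then the copy, then $x'$. There are at most $2/\eta$ other copies, because $q=\lceil2/\eta\rceil$ of them would cover at least $q\eta m-q^2>m$ vertices of $T$. Each of them contains at most $4\delta m^3/\epsilon^2$ of our paths. Altogether
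$$\mu^2\le\frac7m+2\eta+\frac{8\delta}{\eta\epsilon^2}=\frac7m+\frac{3\epsilon^2}4\le\epsilon^2 .$$

So every set of size $m$ spans at most $\epsilon m^2/2$ edges. The optima in the two cases are in ratio at most $\epsilon/(1-3\epsilon)$ for weights $0$ and $1$, and at most $(1+\epsilon)/(2-4\epsilon)$ for weights $1$ and $2$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 6 Discussion

We showed that, unless P = NP, the tractability of Min-Cut partitions on a line does not extend to the plane for any fixed set size $m\ge3$.

We also showed that the approximability of the internal weight under the triangle inequality depends on whether the set size is fixed. If it is part of the input, then under ETH no deterministic polynomial time algorithm improves on the ratio $1/2$ of a random partition by a constant. If it is fixed, ratio $0.716$ is attainable with randomization however large the size is, while $3/4+\epsilon$ is NP-hard for all large sizes.

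The main problem left open is the exact limit for sets of a fixed, equal size. It lies between $0.716$ and $3/4$ under the triangle inequality, and between $0.432$ and $1/2$ for arbitrary weights. Theorems 3 and 6 suggest that the upper values are the true ones. The obstacle is that the sets produced by *peel* need not pack into $n/m$ sets of size $m$ without being split.
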